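# Multiplier Rules for Bilevel Programs with Degenerate Convex Lower Levels under Slater and Range Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic bilevel programs in which the leader chooses from a closed convex set, while the lower-level problem is twice continuously differentiable, convex in the follower's variable, and satisfies Slater's condition and a range condition on its gradients. The range condition is automatic for jointly convex quadratic data, for log-sum-exp functions of affine forms, and whenever the lower-level objective has a positive definite Hessian. For this class we prove a pointbased multiplier rule of Karush–Kuhn–Tucker type with no further qualification. In particular, it needs neither partial calmness, nor a coderivative condition, nor growth or uniqueness at the lower level. The rule is M-stationarity supplemented by finitely many curvature terms, which cannot be omitted. We also prove that the solution map is inner calm and, for right-hand side perturbations, compute the tangent cone to its graph exactly. Without the range condition, both the rule and inner calmness can fail for a jointly convex quartic.

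## 1 Introduction

This paper concerns necessary optimality conditions for the optimistic bilevel program

$$\min_{x,y}F(x,y)\quad\text{subject to}\quad x\in X,\ \ y\in S(x),\tag{BPO}$$

where $S:\mathbb R^n\rightrightarrows\mathbb R^m$ is the solution map of the lower-level problem

$$\min_y f(x,y)\quad\text{subject to}\quad g_i(x,y)\le 0,\ \ i=1,\dots,p.$$

Throughout, $F$ is locally Lipschitz, $X$ is closed and convex, and $f,g_i$ are twice continuously differentiable and convex in $y$. Following Dempe, Dutta and Mordukhovich [7], we call such a lower-level problem *partially convex*. It is *fully convex* if $f$ and $g_i$ are convex in $(x,y)$.

Two approaches to (BPO) are developed in [7]. The first estimates the normal cone to $\operatorname{gph}S$ and requires a coderivative qualification condition. The second treats fully convex problems through the optimal value function and requires the partial calmness of Ye and Zhu [23]. Partial calmness holds for jointly linear lower-level problems, but it is very restrictive for nonlinear ones; see Henrion and Surowiec [13]. It is therefore natural to ask which conditions a local solution satisfies when neither assumption is available.

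Later work weakened these assumptions considerably. However, the pointbased multiplier rules known to us still require polyhedrality, second-order regularity of the lower level, or calmness or metric subregularity of a reformulation; see [1, 2, 6, 10, 22, 24]. Asymptotic conditions as in [15] need no qualification, but they involve sequences rather than derivatives at the solution. The difficulty is real: already for fully convex quadratic data satisfying Slater's condition, the classical stationarity conditions can fail at a global solution (Example 3.1).

We resolve the question for a class containing all such quadratic problems. Our assumptions are Slater's condition and the *range condition* of Section 2. The latter can usually be read off from the form of the functions. Under these assumptions we prove three results.

1. Every local solution of (BPO) satisfies a multiplier rule in which $F$ has multiplier one (Theorem 3.2). The rule uses only first and second derivatives of the lower-level data at that point. The usual Hessian term is replaced by a finite sequence of such terms, some belonging to constraints whose Lagrange multipliers vanish.
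2. The solution map is *inner calm*: $\operatorname{dist}(\bar y,S(x))\le\kappa\|x-\bar x\|$ for $x$ near $\bar x$ (Theorem 3.1). No second-order sufficient condition is needed.
3. If the parameter is the right-hand side of the constraints, the tangent cone to $\operatorname{gph}S$, and hence the regular normal cone, has an exact pointbased description (Theorem 4.1).

These results do not cover nonsmooth lower-level functions, which are allowed in [7, Theorem 4.2]. Nor do they cover objectives such as $f(x,y)=xy$, where the parameter tilts a flat direction.

Section 2 introduces the range condition and a uniform bound for weighted linear systems. Section 3 proves the first two results for partially convex problems. Section 4 treats fully convex problems, computes the tangent cone, and shows that full convexity cannot replace the range condition.

## 2 Tools from Variational Analysis

We write $T_C$ for the contingent tangent cone to a set $C$. Its polar is the regular normal cone $\hat N_C$ [17]. The symbol $N_X$ denotes the normal cone of convex analysis, and $\partial F$ is the Clarke generalized gradient. The set $\partial F(w)$ is nonempty, convex and compact. It reduces to the gradient for $C^1$ functions and to the usual subdifferential for convex ones. Lebourg's mean value theorem and the upper semicontinuity of $\partial F$ [5] give

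$$F(w)-F(\bar w)\le\max_{c\in\partial F(\bar w)}\langle c,w-\bar w\rangle+o(\|w-\bar w\|).\tag{1}$$

Write $w=(x,y)$ and fix $\bar w=(\bar x,\bar y)\in\operatorname{gph}S$. A $C^2$ function $\psi$ that is convex in $y$ satisfies the **range condition** at $\bar w$ if

$$\nabla_y\psi(w)-\nabla_y\psi(\bar w)\in\operatorname{rge}\nabla^2_{yy}\psi(\bar w)\quad\text{for all }w\text{ near }\bar w.\tag{2}$$

Let $I:=\{i\in\{1,\dots,p\}:g_i(\bar w)=0\}$. Our assumptions are the following.

**(A1)** There is $\hat y$ with $g_i(\bar x,\hat y)<0$ for $i=1,\dots,p$.

**(A2)** The functions $f$ and $f+g_i$, $i\in I$, satisfy the range condition at $\bar w$.

If $\nabla^2_{yy}f(\bar w)$ is positive definite, then (A2) holds for arbitrary constraints. The next proposition supplies degenerate examples.

**Proposition 2.1** *A $C^2$ function $\psi$ that is convex in $y$ satisfies (2) in each of the following cases:*

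*i) $\psi(x,y)=\vartheta(x,Ay)+\langle a,y\rangle$, where $\vartheta$ is $C^2$ and its Hessian in the second argument is positive definite at $(\bar x,A\bar y)$;*

*ii) $\psi$ is convex in $(x,y)$ and $\ker\nabla^2\psi(w)$ is constant near $\bar w$;*

*iii) $\psi$ is a sum of $C^2$ functions that are convex in $y$ and satisfy (2).*

**Proof:** In case i), the difference in (2) lies in $\operatorname{rge}A^T=\operatorname{rge}\nabla^2_{yy}\psi(\bar w)$. In case ii), the equality $\nabla^2_{yy}\psi(\bar w)z=0$ implies $(0,z)\in\ker\nabla^2\psi(\bar w)$ by semidefiniteness. Hence $\langle\nabla_y\psi,z\rangle$ is constant near $\bar w$, which gives (2). Case iii) holds because the range of a sum of positive semidefinite matrices is the sum of their ranges. □

Case i) is the structure used by Luo and Tseng [14] for error bounds. Case ii) includes convex quadratic functions, as well as exponential, logistic and log-sum-exp functions of affine forms in $(x,y)$. By iii), assumption (A2) holds whenever $f$ and all $g_i$ are of these types.

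Put $g_0:=f$ and

$$a_i:=\nabla_xg_i(\bar w),\quad b_i:=\nabla_yg_i(\bar w),\quad Q_i:=\nabla^2_{yy}g_i(\bar w),\quad B_i:=\nabla(\nabla_yg_i)(\bar w)\in\mathbb R^{m\times(n+m)}.$$

In all proofs we assume that $\bar w=0$ and $I=\{1,\dots,p\}$. This loses nothing: by convexity in $y$, deleting inactive constraints does not change $\operatorname{gph}S$ near $\bar w$. Sums over $i$ with no indicated range run from $0$ to $p$.

We use the averaged matrices

$$B_i(w)=[A_i(w)\ \ Q_i(w)]:=\int_0^1\nabla(\nabla_yg_i)(tw)\,dt,$$

so that $\nabla_yg_i(w)=b_i+A_i(w)x+Q_i(w)y$. Let $P_i$ be the orthogonal projector onto $R_i:=\operatorname{rge}Q_0+\operatorname{rge}Q_i$.

Differentiating (2) for $f$ and $f+g_i$ shows that the columns of $B_i(w)$ lie in $R_i$ for small $w$. By continuity, there are $\delta\in(0,1]$ and $\alpha,\beta>0$ such that for $\|w\|\le\delta$,

$$\begin{gathered}B_i(w)=P_iB_i(w),\qquad\|B_i(w)\|\le\beta,\qquad Q_i(w)\succeq0,\\ Q_0(w)\succeq\alpha P_0,\qquad Q_0(w)+Q_i(w)\succeq\alpha P_i.\end{gathered}\tag{3}$$

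By (A1) and convexity, $\langle b_i,\hat y\rangle<0$ for $i\ge1$. Decreasing $\delta$ and $\alpha$, we may assume that $g_i(x,\hat y)<0$ and $\langle\nabla_yg_i(w),\hat y\rangle\le-\alpha$ for $i\ge 1$ and $\|w\|\le\delta$. Multiplication by $\hat y$ then gives a constant $M$ such that

$$\Big[\|w\|\le\delta,\ \ \lambda\ge0,\ \ \lambda_0=1,\ \ \Big\|\sum_i\lambda_i\nabla_yg_i(w)\Big\|\le2\Big]\ \Longrightarrow\ \sum_{i\ge1}\lambda_i\le M.\tag{4}$$

The next lemma is a block version of the theorem of Stewart [19] and Todd [20] on scaled projections; compare also [8]. Its proof follows Stewart's idea.

**Lemma 2.1** *Assume (A2). For every $M'\ge0$ there is a constant $C$ with the following property. Let $\|w\|\le\delta$, let $\varepsilon,k_i,\lambda_i\ge0$ with $\sum_{i\ge1}\lambda_i\le M'\lambda_0$, and put*

$$H:=\varepsilon\,\mathrm{Id}+\sum_ik_ib_ib_i^T+\sum_i\lambda_iQ_i(w).$$

*Then for all $z\in\mathbb R^m$,*

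$$\varepsilon\|z\|+\sum_ik_i|\langle b_i,z\rangle|+\sum_i\lambda_i\|P_iz\|\le C\|Hz\|.\tag{5}$$

**Proof:** Fix finitely many matrices $E_j$ with $m$ columns and a number $\gamma>0$. Call a family $(v_j)$ *admissible* if there is $z$ such that, for every $j$ with $v_j\neq0$,

$$E_jz\ne0\quad\text{and}\quad\langle v_j,E_jz\rangle\ge\gamma\|v_j\|\,\|E_jz\|.$$

We claim that for some $C'$, all admissible families satisfy

$$\sum_j\|v_j\|\le C'\Big\|\sum_jE_j^Tv_j\Big\|.$$

Otherwise, after normalization, a sequence of admissible families converges to some $(\bar v_j)\ne0$ with $\sum_jE_j^T\bar v_j=0$. Take a late member $(v_j)$ of this sequence and its vector $z$. Whenever $\bar v_j\ne0$,

$$\langle\bar v_j,E_jz\rangle\ge\big(\gamma\|v_j\|-\|v_j-\bar v_j\|\big)\|E_jz\|>0.$$

Summation contradicts $\sum_jE_j^T\bar v_j=0$, and the claim follows.

Now let $\sigma:=1/(2+2M')$ and define

$$\tilde Q_0:=Q_0(w),\quad\tilde\lambda_0:=\lambda_0-\sigma\sum_{i\ge1}\lambda_i,\qquad\tilde Q_i:=Q_i(w)+\sigma Q_0(w),\quad\tilde\lambda_i:=\lambda_i\quad(i\ge1).$$

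Then $\sum_i\lambda_iQ_i(w)=\sum_i\tilde\lambda_i\tilde Q_i$ and $\tilde\lambda_i\ge\lambda_i/2$. By (3), $\sigma\alpha P_i\preceq\tilde Q_i\preceq2\beta P_i$. Therefore the pairs

$$(E_j,v_j)=(\mathrm{Id},\varepsilon z),\qquad(b_i^T,k_i\langle b_i,z\rangle),\qquad(P_i,\tilde\lambda_i\tilde Q_iz)$$

form an admissible family for $\gamma=\min\{1,\sigma\alpha/(2\beta)\}$, and $\sum_jE_j^Tv_j=Hz$. Since $\|\tilde Q_iz\|\ge\sigma\alpha\|P_iz\|$, the claim gives (5). □

## 3 Partially convex lower-level problems

Assume (A1) and (A2). We give the leader an auxiliary variable $v\in\mathbb R^m$, which selects among the follower's solutions. For $\varepsilon\in(0,1]$ and $\omega=(x,v)$ with $\|\omega\|\le\delta$, let $y_\varepsilon(\omega)$ be the unique solution of

$$\min_y\ f(x,y)+\frac\varepsilon2\|y-v\|^2\quad\text{subject to}\quad g_i(x,y)\le0,\ \ i=1,\dots,p.\tag{6}$$

By Slater's condition, the strictly feasible points are dense in the feasible set. Each of them remains feasible for nearby $x$. Hence a limit of solutions of (6), taken along convergent parameters $(\varepsilon,\omega)$, solves the limiting problem. If $\varepsilon\to0$, such a limit belongs to $S(x)$. For fixed $\varepsilon>0$, comparison with $\hat y$ shows that $y_\varepsilon$ is bounded, so it is continuous. Also $y_\varepsilon(0)=0$.

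Let $y=y_\varepsilon(\omega)$ and $w=(x,y)$. The multiplier set $\Lambda_\varepsilon(\omega)$ of (6) consists of all $\lambda\ge0$ with $\lambda_0=1$ and

$$\sum_i\lambda_i\big(b_i+A_i(w)x+Q_i(w)y\big)+\varepsilon(y-v)=0,\qquad\lambda_ig_i(w)=0\quad(i\ge1).\tag{7}$$

The map $\Lambda_\varepsilon$ has nonempty convex values and a closed graph. When $\|w\|\le\delta$, its values are bounded by (4).

We next construct a substitute for the gradient of $\omega\mapsto\langle c,w\rangle$, where $c=(c_x,c_y)$. Given $\lambda\ge0$ and $\tau>0$, put $\theta_0:=1$ and $\theta_i:=\max\{0,1+g_i(w)/\tau\}$ for $i\ge1$. Let $z$ minimize the strongly convex function

$$\langle c_y,z\rangle+\frac\varepsilon2\|z\|^2+\frac12\sum_i\lambda_i\langle z,Q_i(w)z\rangle+\frac1{2\tau}\sum_i\theta_i\max\{0,\langle b_i,z\rangle\}^2.$$

With $\eta_i:=\tau^{-1}\theta_i\max\{0,\langle b_i,z\rangle\}$, this means that

$$c_y+\varepsilon z+\sum_i\lambda_iQ_i(w)z+\sum_i\eta_ib_i=0.\tag{8}$$

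Finally, put $\mu_i:=\eta_i-\eta_0\lambda_i$ for $i\ge1$ and

$$G(\omega,\lambda,c):=\Big(c_x+\sum_{i\ge1}\mu_ia_i+\sum_i\lambda_iA_i(w)^Tz,\ \ -\varepsilon z\Big).$$

For fixed $\varepsilon$ and $\tau$, strong convexity makes $z$, and hence $G$, continuous in $(\omega,\lambda,c)$.

**Lemma 3.1** *Assume (A1) and (A2). There is a constant $C$, independent of $\varepsilon,\tau,\omega,\lambda,c$, such that whenever $\|w\|\le\delta$ and $\lambda\in\Lambda_\varepsilon(\omega)$,*

$$\varepsilon\|z\|+\sum_i\eta_i+\sum_i\lambda_i\|P_iz\|+\|\mu\|+\|G-(c_x,0)\|\le C\|c_y\|,\tag{9}$$

$$\langle c,w\rangle\le\langle G,\omega\rangle+C\|c_y\|\big(\tau+\|w\|^2+\|\omega\|^2\big).\tag{10}$$

**Proof:** Put $k_i:=\theta_i/\tau$ if $\langle b_i,z\rangle>0$, and $k_i:=0$ otherwise. Then (8) reads $Hz=-c_y$. Lemma 2.1 with $M'=M$ bounds the first three terms in (9). The other two are then bounded by (3) and (4).

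Multiply (8) by $y$ and the first equation in (7) by $z$. Subtraction gives

$$\langle c,w\rangle=\Big\langle c_x+\sum_i\lambda_iA_i(w)^Tz,\ x\Big\rangle-\varepsilon\langle z,v\rangle+\sum_i\lambda_i\langle b_i,z\rangle-\sum_i\eta_i\langle b_i,y\rangle.\tag{11}$$

We estimate the last two sums. If $\lambda_i>0$, then $\theta_i=1$. Thus

$$\lambda_i>0\ \Longrightarrow\ \langle b_i,z\rangle\le\tau\eta_i,\tag{12}$$

and the first of these sums is at most a constant times $\tau\|c_y\|$.

By (7), $b_0=-\sum_{i\ge1}\lambda_ib_i+O(\|w\|+\|v\|)$. Moreover, $\langle b_i,y\rangle=g_i(w)-\langle a_i,x\rangle+O(\|w\|^2)$ for $i\ge1$. Using $\lambda_ig_i(w)=0$ and (9), we obtain

$$-\sum_i\eta_i\langle b_i,y\rangle=\sum_{i\ge1}\mu_i\langle a_i,x\rangle-\sum_{i\ge1}\eta_ig_i(w)+\|c_y\|\,O\big(\|w\|^2+\|\omega\|^2\big).$$

If $i\ge 1$ and $\eta_i>0$, then $\theta_i>0$, so $-g_i(w)<\tau$. Substitution into (11) proves (10). □

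Our first application is a stability theorem.

**Theorem 3.1** *Let (A1) and (A2) hold at $(\bar x,\bar y)\in\operatorname{gph}S$. Then there is $\kappa$ such that, for all $x$ near $\bar x$, the set $S(x)$ is nonempty and*

$$\operatorname{dist}(\bar y,S(x))\le\kappa\|x-\bar x\|.$$

**Proof:** We show that there are $\kappa$ and $\rho_0>0$ such that

$$\|y_\varepsilon(\omega)\|\le\kappa\|\omega\|\quad\text{and}\quad\|(x,y_\varepsilon(\omega))\|\le\delta\qquad\text{for }\|\omega\|\le\rho_0,\ \ 0<\varepsilon\le1.\tag{13}$$

Take $C>0$ from Lemma 3.1 and put $\delta_1:=\min\{\delta/2,1/(2C)\}$. Suppose that $\|\omega\|\le\delta/2$ and that $y=y_\varepsilon(\omega)$ satisfies $0<\|y\|\le\delta_1$. Apply (9) and (10) with $c=(0,y/\|y\|)$, and let $\tau\downarrow0$. This gives

$$\|y\|\le3C\|\omega\|+C\|y\|^2,$$

and hence $\|y\|\le\kappa\|\omega\|$ with $\kappa:=6C$.

Choose $\rho_0\le\delta/2$ with $\kappa\rho_0<\delta_1$. On the ball $\|\omega\|\le\rho_0$, the continuous function $\|y_\varepsilon\|$ vanishes at the origin and cannot take the value $\delta_1$. It therefore stays below $\delta_1$, which proves (13).

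Any cluster point $y$ of $y_\varepsilon(x,0)$ as $\varepsilon\downarrow0$ belongs to $S(x)$ and satisfies $\|y\|\le\kappa\|x\|$. □

**Remark 3.1** Pointwise Lipschitz estimates under the Mangasarian–Fromovitz condition are classical when a suitable second-order sufficient condition holds; see Shapiro [18]. Without such a condition, lower semicontinuity is known for convex analytic programs with right-hand side perturbations [3], and error bounds for convex quadratic systems are in general only Hölderian [21]. Theorem 3.1 is necessarily one-sided. For the problem $\min\{y_1^2:\ y_2^2\le y_1+x\}$ we have $S(x)=\{0\}\times[-\sqrt x,\sqrt x]$ when $x\ge0$.

We now come to the main result.

**Theorem 3.2** *Let $(\bar x,\bar y)$ be a local optimal solution to (BPO) at which (A1) and (A2) hold. Then there exist*

- *$c=(c_x,c_y)\in\partial F(\bar x,\bar y)$ and $\mu\in\mathbb R^I$,*
- *disjoint nonempty sets $J_1,\dots,J_r\subseteq\{0\}\cup I$ with $0\in J_1$,*
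- *numbers $\lambda_i>0$ for $i\in J:=J_1\cup\dots\cup J_r$, with $\lambda_0=1$, and vectors $z^1,\dots,z^r\in\mathbb R^m$,*

*such that, with*

$$W_0:=\{0\},\qquad W_k:=W_{k-1}+\sum_{i\in J_k}\big(\mathbb Rb_i+\operatorname{rge}Q_i\big),\qquad h^k:=\sum_{i\in J_k}\lambda_iB_i^Tz^k,$$

*the following conditions hold for $k=1,\dots,r$:*

*i) $\displaystyle 0\in c+\sum_{i\in I}\mu_i\nabla g_i(\bar x,\bar y)+h^1+\dots+h^r+N_X(\bar x)\times\{0\}$;*

*ii) $\displaystyle\sum_{i\in J_k}\lambda_ib_i\in W_{k-1}$;*

*iii) $z^k\perp W_{k-1}$, $\ \langle b_i,z^k\rangle=0$ for $i\in J_k$, and $\langle b_i,z^k\rangle\le0$ for $i\in J$;*

*iv) $\mu_i\ge0$ for $i\in I\setminus J_1$, and $\mu_i\langle b_i,z^k\rangle\ge0$ for $i\in I$.*

*Moreover, $\|\mu\|+\sum_k\|h^k\|\le C\|c_y\|$, where $C$ does not depend on $F$ or $X$.*

**Proof:** *Step 1: a fixed point.* Let $\rho\in(0,\rho_0]$ be so small that the origin is optimal among feasible points of norm at most $(1+\kappa)\rho$. Put

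$$D:=\{\omega=(x,v):x\in X,\ \|\omega\|\le\rho\},\qquad\tau:=\rho^2.$$

There is $\varepsilon\in(0,\rho]$ such that

$$F(x,y_\varepsilon(\omega))\ge F(0)-\rho^2\quad\text{for all }\omega\in D.\tag{14}$$

Indeed, otherwise we could let $\varepsilon\downarrow0$ and use (13) to obtain a feasible point of norm at most $(1+\kappa)\rho$ with value at most $F(0)-\rho^2$.

Let $\Delta:=\{\lambda\ge0:\lambda_0=1,\ \sum_{i\ge1}\lambda_i\le M\}$, and let $\Pi_D$ be the projection onto $D$. On the compact convex set $D\times\Delta\times\partial F(0)$ consider the map

$$(\omega,\lambda,c)\ \mapsto\ \big\{\Pi_D\big(\omega-G(\omega,\lambda,c)\big)\big\}\times\Lambda_\varepsilon(\omega)\times\operatorname*{argmax}_{c'\in\partial F(0)}\langle c',w\rangle,$$

where $w=(x,y_\varepsilon(\omega))$. By (4) and (13), it maps this set into itself. It has a closed graph and nonempty convex values, so Kakutani's theorem yields a fixed point $(\omega,\lambda,c)$.

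At this point $-G\in N_D(\omega)$. Since $0\in X$, the sum rule for normal cones gives

$$G+(\xi,0)+s\omega=0,\qquad\xi\in N_X(x),\quad s\ge0,\quad s(\rho-\|\omega\|)=0.\tag{15}$$

Multiply by $\omega$ and use $\langle\xi,x\rangle\ge0$. By (10), (13), (1) and (14),

$$s\rho^2\le-\langle G,\omega\rangle\le-\langle c,w\rangle+O(\rho^2)\le F(0)-F(w)+o(\rho)\le o(\rho).$$

Thus $s\omega\to0$ as $\rho\downarrow0$.

*Step 2: passage to the limit.* Take $\rho_\nu\downarrow0$ and mark the objects of Step 1 by the index $\nu$. By (9) and (15), we may assume that $c^\nu,\eta^\nu,\mu^\nu,\xi^\nu$ converge. Denote their limits by $c,\eta,\mu,\xi$. Then $c\in\partial F(0)$ and $\xi\in N_X(0)$. The second component of (15) gives

$$\varepsilon_\nu z^\nu\to0.\tag{16}$$

By (7), $b_0+\sum_{i\ge1}\lambda_i^\nu b_i\to0$. Combining (8) with the first component of (15), we get

$$c+\sum_{i\ge1}\mu_i\nabla g_i(0)+(\xi,0)+\sum_i\lambda_i^\nu B_i(w^\nu)^Tz^\nu\longrightarrow0.\tag{17}$$

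The vectors $z^\nu$ may be unbounded. It remains to identify the limit of the last sum.

*Step 3: separation of scales.* Pass to a subsequence along which each $\lambda_i^\nu/\varepsilon_\nu$ converges in $[0,\infty]$. Let $J$ be the set of indices for which the limit is infinite. Then $0\in J$. By (16), the terms with $i\notin J$ in the last sum of (17) tend to zero.

We may also assume that all ratios $\lambda_i^\nu/\lambda_j^\nu$ with $i,j\in J$ converge in $[0,\infty]$. Put two indices in the same class if this limit is finite and positive. Order the classes $J_1,\dots,J_r$ by decreasing magnitude. Since $\lambda^\nu$ is bounded, $0\in J_1$.

Let $t_k^\nu$ be one of the sequences $\lambda_i^\nu$ with $i\in J_k$, choosing $t_1^\nu=\lambda_0^\nu=1$. Define

$$\lambda_i:=\lim_\nu\lambda_i^\nu/t_k^\nu>0\qquad(i\in J_k).$$

Divide the first equation in (7) by $t_k^\nu$ and project it onto $W_{k-1}^\perp$. The terms of earlier classes vanish by (3). The terms of later classes, those with $i\notin J$, and the regularization term tend to zero. This proves ii).

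*Step 4: the vectors $z^k$.* Fix $k$ and put $\zeta^\nu:=t_k^\nu z^\nu$. By (9), $P_i\zeta^\nu\to0$ for $i$ in earlier classes. Along a subsequence, $P_i\zeta^\nu$ converges to some $\pi_i$ for each $i\in J_k$. By (9) and (12), $\limsup_\nu\langle b_i,\zeta^\nu\rangle\le0$ for $i\in J$. If $\eta_i>0$, then $\langle b_i,\zeta^\nu\rangle>0$ for large $\nu$.

Thus $\zeta^\nu$ satisfies the following linear system with a residual tending to zero:

$$\begin{aligned}&P_iz=0\quad(i\in J_1\cup\dots\cup J_{k-1}),&&P_iz=\pi_i\quad(i\in J_k),\\&\langle b_i,z\rangle\le0\quad(i\in J),&&\langle b_i,z\rangle\ge0\quad(\eta_i>0).\end{aligned}\tag{18}$$

For a fixed matrix, the right-hand sides of solvable linear systems form a closed set. Hence (18) has a solution $z^k$. By (3),

$$\sum_{i\in J_k}\lambda_i^\nu B_i(w^\nu)^Tz^\nu=\sum_{i\in J_k}\frac{\lambda_i^\nu}{t_k^\nu}B_i(w^\nu)^TP_i\zeta^\nu\longrightarrow h^k.$$

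Now (17) gives i), and (9) gives the asserted bound.

To prove iii), suppose that $j\le k$ and $z^k\perp W_{j-1}$, which is trivially true for $j=1$. By ii), $\sum_{i\in J_j}\lambda_i\langle b_i,z^k\rangle=0$. All terms are nonpositive by (18), so all vanish. If $j<k$, the first equations in (18) then give $z^k\perp W_j$. Induction on $j$ proves iii).

Finally, if $i\in I\setminus J_1$, then $\lambda_i^\nu\to0$ and so $\mu_i=\eta_i\ge0$. For these indices, iv) follows from (18). For $i\in J_1$ we have $\langle b_i,z^k\rangle=0$ by iii). □

**Corollary 3.1** *Let $(\bar x,\bar y)$ be a local optimal solution to (BPO), let (A1) hold, and let $\nabla^2_{yy}f(\bar x,\bar y)$ be positive definite. Then the conclusion of Theorem 3.2 holds with $r=1$.*

**Proof:** Assumption (A2) is automatic, and $W_1=\mathbb R^m$ forces $z^k=0$ for $k\ge2$. □

**Remark 3.2** For $k=1$, condition ii) says that $(\lambda_i)_{i\in J_1\setminus\{0\}}$ is a lower-level Lagrange multiplier. For $r=1$, the theorem therefore gives M-stationarity of the KKT reformulation at this multiplier, with the additional sign restriction $\mu_i\ge0$ on biactive indices. Harder [12] obtained such sign refinements for complementarity constraints, under a constraint qualification, from the Poincaré–Miranda theorem. Fixed-point proofs of multiplier rules are much older; see Halkin [11].

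For general $k$, condition ii) describes a facial reduction sequence in the sense of Borwein and Wolkowicz [4] for the system defining $S(\bar x)$. The terms $h^2,\dots,h^r$ play a role similar to that of the extra variables in Ramana's dual [16].

**Remark 3.3** Upper-level constraints $\Phi_j(x,y)\le0$ with $C^1$ functions $\Phi_j$ can be included by applying Theorem 3.2 to $\max\{F-F(\bar w),\Phi_1,\dots,\Phi_q\}$. For smooth $F$, the vector $c$ is then a convex combination of $\nabla F(\bar w)$ and the active gradients $\nabla\Phi_j(\bar w)$.

The next example shows that arbitrarily many curvature terms may be needed.

**Example 3.1** Let $m\ge2$ and $X=\mathbb R$. Consider the lower-level problem

$$\min_y\tfrac12y_1^2\quad\text{subject to}\quad y_{j+1}^2\le y_j\ \ (j=1,\dots,m-2),\qquad(y_m-x)^2\le y_{m-1}.$$

The data are fully convex and quadratic, Slater's condition holds, and $S(x)=\{(0,\dots,0,x)\}$. For $F=c_0x+\sum_{j\ge1}c_jy_j$, the origin is optimal exactly when $c_0+c_m=0$.

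Condition ii) forces $J_k=\{k-1\}$. If $r<m$, the $x$- and $y_m$-components of i) give $c_0=c_m=0$. If $r=m$, they give

$$c_0=2\lambda_{m-1}z^m_m=-c_m.$$

Thus Theorem 3.2 characterizes optimality in this example, and $r=m$ is necessary when $c_m\ne0$.

Weak stationarity of the KKT reformulation and the conditions of [7, Theorem 4.2] both force $c_m=0$, so they fail at these global solutions. Note also that the least lower-level value with $y_m-x=s$ is $\frac12s^{2^m}$. Hence, for $c_m\neq0$, no power greater than $2^{-m}$ of the value function gap is an exact penalty.

## 4 Fully convex lower-level problems

We first put our results in the form used in [7, Section 4].

**Corollary 4.1** *Let $f$ and $g_i$ be convex in $(x,y)$, each with a constant Hessian kernel, for instance convex quadratic. Let (A1) hold at $\bar x$, and let $\bar y\in S(\bar x)$.*

*i) The map $S$ is inner calm at $(\bar x,\bar y)$. If the data are quadratic, the projection $y(x)$ of $\bar y$ onto $S(x)$ has a one-sided derivative at $\bar x$ along every ray.*

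*ii) If $(\bar x,\bar y)$ is a local optimal solution to (BPO), then there are $c\in\partial F(\bar x,\bar y)$, $\eta_0>0$ and $\eta_i,\bar\lambda_i\ge0$, $i\in I$, such that*

$$\begin{aligned}0&\in c_x+\sum_{i\in I}(\eta_i-\eta_0\bar\lambda_i)\nabla_xg_i(\bar w)+h_x+N_X(\bar x),\\0&=c_y+\eta_0\nabla_yf(\bar w)+\sum_{i\in I}\eta_i\nabla_yg_i(\bar w)+h_y,\\0&=\nabla_yf(\bar w)+\sum_{i\in I}\bar\lambda_i\nabla_yg_i(\bar w),\end{aligned}$$

*where $(h_x,h_y)=h^1+\dots+h^r$ is as in Theorem 3.2.*

**Proof:** Assumption (A2) holds by Proposition 2.1, so Theorem 3.1 gives inner calmness. For quadratic data, $t\mapsto(y(\bar x+td)-\bar y)/t$ is bounded and semialgebraic. It therefore has a limit as $t\downarrow0$.

For ii), apply Theorem 3.2. Put $\bar\lambda_i:=\lambda_i$ for $i\in J_1$ and $\bar\lambda_i:=0$ otherwise. Choose $\eta_0>0$ so large that $\eta_i:=\mu_i+\eta_0\bar\lambda_i\ge0$ for all $i\in I$. □

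With $h_x=0$, $h_y=0$ and $X=\mathbb R^n$, these are the conditions obtained under partial calmness in [7, Corollary 4.1]. For linear data the curvature terms vanish automatically.

We now consider the nonlinear version of the model in [7, Corollary 4.2]:

$$S(x)=\operatorname*{argmin}_y\{f(y):q_i(y)\le x_i,\ i=1,\dots,p\}.\tag{19}$$

Here $g_i(x,y)=q_i(y)-x_i$. The exponents in the next theorem record the decay of the multipliers: at the point $(\bar x,\bar y)+t(d,u)+o(t)$, the $i$th multiplier behaves like $\lambda_it^{e_i}$.

**Theorem 4.1** *Let $S$ be given by (19), and let (A1) and (A2) hold at $(\bar x,\bar y)\in\operatorname{gph}S$. Then $(d,u)\in T_{\operatorname{gph}S}(\bar x,\bar y)$ if and only if there exist a set $J\subseteq\{0\}\cup I$ containing $0$ and numbers $\lambda_i>0$, $e_i\ge0$ for $i\in J$, with $\lambda_0=1$ and $e_0=0$, such that:*

*i) $\langle b_i,u\rangle\le d_i$ for $i\in I$, with equality for $i\in J\setminus\{0\}$;*

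*ii) for every $e\in\{e_i,\ e_i+1:i\in J\}$,*

$$\sum_{e_i=e}\lambda_ib_i+\sum_{e_i+1=e}\lambda_iQ_iu\ \in\ V_e:=\sum_{e_i<e}\mathbb Rb_i+\sum_{e_i+1<e}\operatorname{rge}Q_i,\tag{20}$$

*where all sums run over $i\in J$.*

**Proof:** Since $e_0=0$, we have $R_i\subseteq V_e$ whenever $e_i+1<e$. In this model the matrices $Q_i(w)$ depend only on $y$, and we write $Q_i(y)$.

*Necessity.* Let $(x^\nu,y^\nu)\in\operatorname{gph}S$ and $t_\nu\downarrow0$ satisfy $(x^\nu,y^\nu)/t_\nu\to(d,u)$. Choose lower-level multipliers $\lambda^\nu$ with $\lambda^\nu_0=1$. They are bounded by (4), and we may assume that their support $J$ is constant. Feasibility and complementarity give i). Stationarity reads

$$\sum_{i\in J}\lambda_i^\nu b_i+\sum_{i\in J}t_\nu\lambda_i^\nu\,Q_i(y^\nu)\frac{y^\nu}{t_\nu}=0.\tag{21}$$

Define vectors $\ell^\nu$ with coordinates $\ell^\nu_*:=-\log t_\nu$ and $\ell_i^\nu:=-\log\lambda_i^\nu$, $i\in J$. Consider the linear forms $\ell_i$ and $\ell_i+\ell_*$. Along a subsequence, the difference of any two of these forms either converges or tends to $\pm\infty$.

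Let $E$ be the subspace on which $\ell_0$ and all the convergent differences vanish. Decompose $\ell^\nu=\pi^\nu+\chi^\nu$ with $\pi^\nu\in E$ and $\chi^\nu\perp E$. Since the forms defining $E$ converge along $\ell^\nu$, the sequence $\chi^\nu$ has a limit $\chi$, and $\chi_0=0$. The divergent differences, among them $\ell_*$, therefore diverge with the same signs along $\pi^\nu$.

Fix a sufficiently large $\nu_0$ and put

$$e_i:=\pi_i^{\nu_0}/\pi_*^{\nu_0},\qquad\lambda_i:=\exp(e_i\chi_*-\chi_i).$$

Assign the exponent $e_i$ to the sequence $\lambda_i^\nu$ and the exponent $e_i+1$ to $t_\nu\lambda_i^\nu$. By construction, a sequence with a larger exponent is negligible relative to one with a smaller exponent. Two sequences with equal exponents and with indices $i,j$ have limiting ratio $\lambda_i/\lambda_j$. Moreover, $e_0=0$ and $\lambda_0=1$, and $e_i\ge0$ because $\lambda^\nu$ is bounded.

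Divide (21) by a sequence of exponent $e$ and project onto $V_e^\perp$. Terms with smaller exponents vanish by (3), and terms with larger exponents tend to zero. This gives (20).

*Sufficiency.* Let $2\gamma$ be the smallest positive difference among the numbers $e_i$ and $e_i+1$. For small $t>0$ put $s_i:=\lambda_it^{e_i}$. Multiply (20) by $t^e$ and sum over $e$. We obtain

$$\sum_{i\in J}s_i(b_i+tQ_iu)=\sum_{i\in J}s_i\beta_ib_i+\sum_{i\in J}ts_ir_i\tag{22}$$

with $\beta_i\in\mathbb R$, $r_i\in R_i$ and $|\beta_i|+\|r_i\|=O(t^{2\gamma})$.

We seek $v$ with $\|v\|\le1$ such that $y:=t(u+v)$ satisfies

$$\sum_{i\in J}s_i\big(1+t^\gamma\langle b_i,v\rangle\big)\big(b_i+Q_i(y)y\big)=0.\tag{23}$$

By (22), this equation is $H(v)v=-\Psi(v)$, where

$$\begin{aligned}H(v)&:=\sum_{i\in J}t^\gamma s_ib_ib_i^T+\sum_{i\in J}ts_iQ_i(y),\\\Psi(v)&:=\sum_{i\in J}t^\gamma s_i\,(t^{-\gamma}\beta_i)\,b_i+\sum_{i\in J}ts_i\,\tilde r_i(v),\\\tilde r_i(v)&:=r_i+(Q_i(y)-Q_i)u+t^\gamma\langle b_i,v\rangle Q_i(y)(u+v).\end{aligned}$$

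Here $\tilde r_i(v)\in R_i$. Both $t^{-\gamma}\beta_i$ and $\tilde r_i(v)$ tend to zero as $t\downarrow0$, uniformly for $\|v\|\le1$.

By (3), the range of $H(v)$ is the fixed subspace $\sum_{i\in J}(\mathbb Rb_i+R_i)$, which contains $\Psi(v)$. In particular, the pseudoinverse $H(v)^+$ is continuous in $v$. Apply Lemma 2.1 with $M'=\sum_{i\in J}\lambda_i$ to vectors $z=H(v)^+a$, noting that $\|H(v)z\|\le\|a\|$. After transposition, this gives

$$\|H(v)^+\,t^\gamma s_ib_i\|\le C,\qquad\|H(v)^+\,ts_iP_i\|\le C,$$

with $C$ independent of $t$ and $v$.

Hence the continuous map $v\mapsto-H(v)^+\Psi(v)$ sends the unit ball into a ball about the origin whose radius tends to zero with $t$. Brouwer's theorem yields a solution $v(t)\to0$ of (23).

Put $y(t):=t(u+v(t))$ and

$$x_i(t):=q_i(y(t))\quad(i\in J\setminus\{0\}),\qquad x_i(t):=\max\{q_i(y(t)),td_i\}\quad(i\notin J).$$

For small $t$, all coefficients in (23) are positive. Dividing by the coefficient with index $0$ gives the lower-level KKT conditions at $(x(t),y(t))$. By convexity, $y(t)\in S(x(t))$. Finally, i) implies $(x(t),y(t))/t\to(d,u)$. □

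**Corollary 4.2** *Under the assumptions of Theorem 4.1, let $T$ be the cone described there. Then $\hat N_{\operatorname{gph}S}(\bar x,\bar y)$ is the polar of $T$. If $X=\mathbb R^n$ and $F$ is $C^1$, then*

$$\langle\nabla F(\bar x,\bar y),(d,u)\rangle\ge0\quad\text{for all }(d,u)\in T$$

*is necessary for local optimality in (BPO). Strict inequality on $T\setminus\{0\}$ is sufficient for strict local optimality.*

**Proof:** The first assertion and the necessity follow from Theorem 4.1 and the definitions. If $(\bar x,\bar y)$ is not a strict local solution, it is a limit of other feasible points with no larger value. Normalizing the differences gives a unit vector in $T$ on which $\nabla F(\bar x,\bar y)$ is nonpositive. □

**Remark 4.1** Graphical derivatives of parametric normal cone maps were computed under weak assumptions by Gfrerer and Mordukhovich [9]. Passing from such formulas to $T_{\operatorname{gph}S}$ gives in general only an upper estimate, unless the lower-level optimality system has an additional regularity property. Theorem 4.1 needs no such property.

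We conclude by showing that full convexity alone does not suffice.

**Example 4.1** Let $n=m=1$, let there be no constraints at either level, and put

$$f(x,y)=x^2-x^2y+(x^2+y^2)^2,\qquad F(x,y)=y.$$

We have $f_{xx}=2-2y+4y^2+12x^2>0$ and

$$\det\nabla^2f=4x^2(1+6y+24y^2)+24y^2(1-y+2y^2)+48x^4\ge0.$$

Thus $f$ is convex on $\mathbb R^2$.

The unique lower-level solution satisfies $4y^3+4x^2y=x^2$. It is nonnegative and is asymptotic to $(x^2/4)^{1/3}$ as $x\to0$. Hence $S$ is not inner calm at the origin, and the origin is a global solution of (BPO). Since $B_0=0$, condition i) of Theorem 3.2 would read $(0,1)=0$. The range condition fails here, because $Q_0=0$ while $\nabla_yf$ is not constant. It therefore cannot be dropped from Theorem 3.1 or Theorem 3.2.
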